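\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Err}{Err}
\def\eps{\varepsilon}
\def\AC{\mathcal A}
\def\CC{\mathcal C}
\def\FC{\mathcal F}
\def\GC{\mathcal G}
\def\NC{\mathcal N}
\def\QC{\mathcal Q}

\begin{document}

\title{Lower bounds for approximate equilibria in singular capacity games, with applications to investment under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the irreversible capacity game of Hu, {\O}ksendal and Sulem when the firms have asymmetric information and use probability models whose likelihood ratios are at most $1+\delta$. If each firm uses one model, a Nash equilibrium exists for two firms, and for any number of firms when $\delta=0$. For every $\delta\in(0,1/2]$ we construct a game of three firms in which every choice of controls lets some firm gain an amount of order $\delta^2$ by deviating. We prove an upper bound of the same order for any number of firms. If the firms maximize their worst-case profit, the corresponding order is $\delta$, and it is attained by two firms with a capacity limit. The examples use specially designed signals and costs, and a mean-field demand with small drift and volatility.
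\end{abstract}

\section{Introduction}

Several firms supply the same market. Each of them can enlarge its plant but can never shrink it, and each would like the others to pay for the capacity that the market needs. The firms do not see the same data, and they do not quite agree on the probabilities. Is there a set of investment plans from which nobody wants to deviate? If not, can the incentive to deviate at least be made small?

Hu, {\O}ksendal and Sulem (2014) \cite{HOS} formulate the problem for two firms as a singular control game with mean-field demand, and present it as a game with many Nash equilibria. In the same paper they give maximum principles for singular games with \emph{asymmetric information} and apply them to \emph{model uncertainty}. These principles describe an equilibrium when there is one. We ask how much of the existence statement survives when the capacity game is combined with these two features.

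Let $\eps^*$ be the infimum of the numbers $\eps$ for which the game has an $\eps$-equilibrium in open-loop controls, and let $M$ be the expected value of the whole demand. Suppose that the likelihood ratios between the models in use are at most $1+\delta$, where $0<\delta\le1/2$. We show that the supremum of $\eps^*/M$ over all such games has the following size, up to absolute constant factors.
\begin{center}
\begin{tabular}{l|c}
any number of firms, one common model & $0$\\
two firms, one model each & $0$\\
three firms, one model each & $\delta^2$\\
two firms, worst case over a common family of models & $\delta$
\end{tabular}
\end{center}
The upper bounds in the last two rows hold for any number of firms. The lower bounds show that an arbitrarily small doubt about the model can destroy all equilibria and all sufficiently accurate approximate equilibria, although every payoff is jointly concave in the controls. In our examples the demand has small drift and volatility. The firms receive private signals at time $0$, and the cost of capacity rises steeply before they learn anything else. The example for the last row also has a capacity limit, and costs which the firms do not know when they invest.

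Existence of equilibria in singular control games has been proved under structural assumptions. See Ferrari, Riedel and Steg (2017) \cite{FRS} for public good games, and Dianetti and Ferrari (2020) \cite{DF} for submodular games. The first two rows follow from standard ideas, namely the potentials of Monderer and Shapley (1996) \cite{MS} and the monotone best replies of Topkis (1979) \cite{T} and Vives (1990) \cite{V}. The usual perturbation argument for games close to a potential game, as in Candogan, Ozdaglar and Parrilo (2013) \cite{COP}, gives an upper bound of order $\delta$. The third row improves it to $\delta^2$.

In the other direction, Simon (2003) \cite{S} found a Bayesian game without measurable equilibria, and Hellman (2014) \cite{H} found one without interim approximate equilibria. The work closest to ours is Simon and Tomkowicz (2018) \cite{ST}; see also \cite{ST2}. They construct a game of three players without approximate equilibria in the ex ante sense, which is the sense used here. We borrow from them the idea of a parity rule on a randomly labelled binary tree. Their payoffs are designed to enforce that rule. Our lower bounds go further in two respects. They hold in a given concave investment game, arbitrarily close to a problem in which all players maximize one concave functional, and they have the optimal order in the distance to that problem.

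The plan is as follows. Section 2 describes three versions of the capacity game. Section 3 states the general problem and proves the existence results and the upper bounds. In Section 4 we construct a system of equations which has no approximate solution, and in Section 5 we turn it into one-period games. Section 6 applies these results to the singular control games, and also treats private randomization.

\section{Motivating examples}

\subsection{The capacity game with mean-field demand}

Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\FC,\{\FC_t\},P)$ which satisfies the usual conditions. As in \cite[Section 2.3]{HOS}, let the demand solve
\begin{equation}\label{demand}
dX(t)=bE[X(t)]\,dt+\sigma X(t)\,dB(t),\qquad X(0)=x>0.
\end{equation}
We take $b\ge0$ and $\sigma$ constant. Firm $i$ chooses a nondecreasing capacity $\xi_i$, and $S=\sum_j\xi_j$ is the total capacity. With price $\pi$ and unit cost $c_i$ (written $-h_i$ in \cite{HOS}), the profit of firm $i$ is
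\begin{equation}\label{profit}
\Pi_i(\xi)=\int_0^T\pi(t)\min(X(t),S(t))\,dt-\int_{[0,T]}c_i(t)\,d\xi_i(t).
\end{equation}
In \cite{HOS} there are two firms, and firm $i$ maximizes $E[\Pi_i]$.

We prove existence directly in Section 3.2 and do not use the explicit strategies of \cite[Theorem 6.3]{HOS}. Those strategies compare the cost with the current price, whereas the relevant quantity is the revenue remaining up to time $T$. They are not an equilibrium when, for instance, $X=\pi=1$, $c_i=1/2$ and $T=1/4$.

\subsection{Firms with different models}

Suppose that firm $i$ has its own filtration, as in \cite[Section 5]{HOS}, and believes in its own probability measure $Q_i$. It maximizes $E_{Q_i}[\Pi_i]$. Subtracting the costs of the other firms from $\Pi_i$ does not change its incentives. The firms may therefore be regarded as a team with one concave objective, whose members disagree only about probabilities. This game is the subject of Theorem \ref{main}(i).

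\subsection{Firms which guard against the worst model}

Suppose instead that the firms agree on a family $\QC$ of possible models, and that firm $i$ maximizes $\inf_{Q\in\QC}E_Q[\Pi_i]$. This criterion is used for a single investor in \cite[Sections 2.2 and 6.2]{HOS}. The resulting game is the subject of Theorem \ref{main}(ii).

\section{Equilibria and approximate equilibria}

\subsection{Problem statement}

There are $n$ firms. Firm $i$ has a subfiltration $\{\GC^i_t\}$ satisfying the usual conditions. Fix a capacity limit $K\in(0,\infty]$. The set $\AC_i$ of admissible controls consists of the $\{\GC^i_t\}$-adapted, right-continuous, nondecreasing processes with
\[
\xi_i(0^-)=0,\qquad \xi_i(T)\le K,\qquad E[\xi_i(T)]<\infty .
\]
In this section $X\ge0$ is any measurable process with $E\int_0^TX\,dt<\infty$. The price $\pi\ge0$ is bounded and measurable. Each cost $c_i$ has continuous paths and lies between two positive constants.

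Firm $i$ has a nonempty set $\QC_i$ of probability measures, called models, whose densities with respect to $P$ lie between two positive constants. Its \emph{performance functional} is
\[
J_i(\xi)=\inf_{Q\in\QC_i}E_Q[\Pi_i(\xi)],
\]
with $\Pi_i$ given by \eqref{profit}. The models are \emph{$\delta$-close} if $dQ/dQ'\le1+\delta$ for all $Q,Q'\in\bigcup_i\QC_i$. We define the \emph{regret} of a profile $\xi=(\xi_1,\dots,\xi_n)$ and the \emph{gap} of the game by
\[
R(\xi)=\max_i\sup_{\xi_i'\in\AC_i}\{J_i(\xi_i',\xi_{-i})-J_i(\xi)\},\qquad \eps^*=\inf_\xi R(\xi).
\]
A Nash equilibrium is a profile with regret $0$. We measure the gap against the market value
\[
M=\inf_{Q\in\bigcup_i\QC_i}E_Q\Big[\int_0^T\pi(t)X(t)\,dt\Big].
\]

\subsection{Two sufficient conditions for existence}

\begin{theorem}[Existence]\label{exist}
Suppose that $\QC_i=\{Q_i\}$ for each $i$. If $Q_1=\dots=Q_n$, or if $n=2$, then a Nash equilibrium exists.
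\end{theorem}

\dproof
Say that controls converge if, almost surely, they converge weakly as measures on $[0,T]$. We use the following form of Koml\'os' theorem \cite[Lemma 3.5]{K}: if $\xi^k\in\AC_i$ and $\sup_kE[\xi^k(T)]<\infty$, then suitable convex combinations of $\xi^k,\xi^{k+1},\dots$ converge to an element of $\AC_i$. Along a convergent sequence of profiles the expected revenue converges, by dominated convergence. The expected costs are lower semicontinuous, by Fatou's lemma.

Suppose that the model is common. Let $\Phi$ be the expected revenue minus the sum of all the expected costs. It is concave, and every $E[\xi_j(T)]$ is bounded along a maximizing sequence. Taking convex combinations of profiles, once for each component, we obtain a maximizer. It is an equilibrium, because $J_i-\Phi$ does not depend on $\xi_i$.

Now let $n=2$. The same argument shows that best replies exist. They earn at least $0$, so their expected terminal values are bounded by a constant. Write a firm's own control first. Let $\zeta\le\zeta'$ be controls of its rival, and let $\xi,\xi'$ be best replies to them. The cost is linear and $\min(X,\cdot)$ is concave, so
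\[
J_i(\xi\vee\xi',\zeta)+J_i(\xi\wedge\xi',\zeta')\ge J_i(\xi,\zeta)+J_i(\xi',\zeta').
\]
Hence $\xi\vee\xi'$ is a best reply to $\zeta$, and $\xi\wedge\xi'$ is a best reply to $\zeta'$.

Starting from $\xi_2^0=0$, we can therefore choose best replies $\xi_1^k$ to $\xi_2^{k-1}$ and $\xi_2^k$ to $\xi_1^k$ so that $\xi_1^k$ decreases and $\xi_2^k$ increases with $k$. These sequences converge to the right-continuous versions $\xi_1,\xi_2$ of their pointwise limits, which are admissible. For every $\xi'\in\AC_1$,
\[
J_1(\xi_1,\xi_2)\ge\limsup_kJ_1(\xi_1^k,\xi_2^{k-1})\ge\lim_kJ_1(\xi',\xi_2^{k-1})=J_1(\xi',\xi_2).
\]
The same argument applies to firm 2.
\fproof

\subsection{Upper bounds for the gap}

\begin{theorem}[Upper bounds]\label{upper}
Let $n$ and the filtrations be arbitrary, and let the models be $\delta$-close, where $0\le\delta<1$.
\begin{enumerate}
\item[(i)] We always have $\eps^*\le4\delta M$.
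\item[(ii)] If $\QC_i=\{Q_i\}$ for each $i$, then $\displaystyle\eps^*\le\frac{\delta^2}{1-\delta}\,M$.
\end{enumerate}
\end{theorem}

\dproof
(i) Fix $Q\in\bigcup_i\QC_i$ and put $M_Q=E_Q\int_0^T\pi X\,dt$. Let $\xi$ be an equilibrium for the common model $Q$. Let $r$ and $k$ be the $Q$-expected revenue and cost of firm $i$ at $\xi$, and let $r'$ and $k'$ be those after a deviation. Then $r,r'\le M_Q$, $r-k\ge0$ and $r'-k'\le r-k$. It follows that
\[
J_i(\xi)\ge\frac r{1+\delta}-(1+\delta)k\ge r-k-2\delta M_Q ,
\]
while the performance after the deviation is at most
\[
(1+\delta)r'-\frac{k'}{1+\delta}\le\frac{r'-k'}{1+\delta}+2\delta r'\le r-k+2\delta M_Q .
\]
Now take the infimum over $Q$.

(ii) The idea is to replace the disputed part of the revenue by a tangent, chosen by duality. Put $Z_i=dQ_i/dP$ and $Z=\min_iZ_i$, so that $0\le Z_i-Z\le\delta Z$. Write $\langle Y\rangle=E\int_0^T\pi Y\,dt$, and define
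\[
\Phi(\xi)=\langle Z\min(X,S)\rangle-\sum_jE_{Q_j}\int_{[0,T]}c_j\,d\xi_j,\qquad\Phi^*=\sup_\xi\Phi(\xi).
\]
For $\lambda\in L^\infty(dt\times P)$ with $0\le\lambda\le1$, let
\[
g_\xi=\lambda S+(1-\lambda)X-\min(X,S)\ge0 .
\]
The function $\Phi(\xi)+\langle Zg_\xi\rangle$ is affine in $\xi$ on a convex set. It is affine and weak$^*$ continuous in $\lambda$ on a weak$^*$ compact convex set, and its minimum over $\lambda$ is $\Phi(\xi)$. By the minimax theorem \cite{F}, we can fix $\lambda$ such that
\begin{equation}\label{dual}
\Phi(\xi)+\langle Zg_\xi\rangle\le\Phi^*\qquad\text{for all }\xi .
\end{equation}

Put $A(\xi)=\sum_j\langle(Z_j-Z)\lambda\xi_j\rangle$. Since $\lambda S\le g_\xi+X$ and $\langle ZX\rangle\le M$, we have
\begin{equation}\label{tilt}
0\le A(\xi)\le\delta\langle Zg_\xi\rangle+\delta M .
\end{equation}
Thus the supremum of $\Phi+A$ is finite and at least $\Phi^*$. Let $\hat\xi$ attain it up to an error $\kappa>0$. By \eqref{dual} and \eqref{tilt},
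\[
\langle Zg_{\hat\xi}\rangle\le\Phi^*-\Phi(\hat\xi)\le A(\hat\xi)+\kappa\le\delta\langle Zg_{\hat\xi}\rangle+\delta M+\kappa .
\]
So $\langle Zg_{\hat\xi}\rangle\le(\delta M+\kappa)/(1-\delta)$. By the definition of $g_\xi$,
\[
J_i(\xi)=\Phi(\xi)+A(\xi)-\langle(Z_i-Z)g_\xi\rangle+\text{terms which do not depend on }\xi_i .
\]
Since $\langle(Z_i-Z)g_\xi\rangle\ge0$ for every $\xi$, we conclude that $R(\hat\xi)\le\kappa+\delta\langle Zg_{\hat\xi}\rangle$. Let $\kappa\to0$.
\fproof

\section{Equations without approximate solutions}

Give each vertex of the infinite rooted binary tree a label consisting of six fair bits, all independent. Let $(\Sigma,\mu)$ be the resulting probability space, and let $\|\cdot\|$ be the norm of $L^1(\mu)$. For $\tau\in\Sigma$, let $\beta_0(\tau),\dots,\beta_5(\tau)$ be the bits at the root, and let $D_0\tau$ and $D_1\tau$ be the two labelled subtrees below it. The root label and the two subtrees are independent, and $D_0,D_1$ preserve $\mu$.

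\subsection{The parity equation}

The first lemma is an obstruction of the kind used in \cite{ST}. We prove it by comparing two copies of the recursion, as in Aldous and Bandyopadhyay (2005) \cite{AB}, and interpolating between them, as in Gamarnik and Sudan (2017) \cite{GS}.

\begin{lemma}\label{parity}
For every measurable $F:\Sigma\to\{0,1\}$,
\[
p:=\mu\big(F\not\equiv\beta_0+F\circ D_0+F\circ D_1 \pmod 2\big)\ge\frac1{16}.
\]
\end{lemma}

\dproof
Put $\phi=(-1)^F$ and $\psi=(-1)^{\beta_0}(\phi\circ D_0)(\phi\circ D_1)$. Obtain $\tau^t$ from $\tau$ by resampling each label independently with probability $t$. Let $\rho(t)=E[\phi(\tau)\phi(\tau^t)]$. If we approximate $\phi$ in $L^2$ by functions of finitely many labels, we approximate $\rho$ uniformly by polynomials. So $\rho$ is continuous on $[0,1]$.

By independence, $E[\psi(\tau)\psi(\tau^t)]=(1-t)\rho(t)^2$. Since $\mu(\phi\ne\psi)=p$,
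\[
\rho(t)\le(1-t)\rho(t)^2+4p .
\]
Suppose that $p<1/16$. Then $\rho(1)<1/4$, while $\rho(0)=1$. At a point where $\rho(t)=1/2$ we get $1/2\le1/4+4p<1/2$, a contradiction.
\fproof

Capacities are real numbers, so we need a version which also excludes fractional solutions. Write $\cl(z)=\min(1,\max(0,z))$ and $k=16\beta_1+8\beta_2+4\beta_3+2\beta_4+\beta_5$. For measurable $f:\Sigma\to[0,1]$ define
\[
\Gamma f=\cl\Big(32\,\big|\beta_0-|f\circ D_0-f\circ D_1|\big|-k\Big).
\]

\begin{lemma}\label{round}
For every measurable $f:\Sigma\to[0,1]$ we have $\|f-\Gamma f\|\ge1/256$.
\end{lemma}

\dproof
The functions $z\mapsto\cl(32z-j)$, $j=0,\dots,31$, are nondecreasing on $[0,1]$. They fix $0$ and $1$, and their average is $z$. For each $z$, at most one of them takes a value outside $\{0,1\}$. The variable $k$ is uniform on $\{0,\dots,31\}$ and independent of $(\beta_0,D_0,D_1)$. Averaging first over $k$, we get
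\[
\|\Gamma f-\Gamma f'\|\le2\|f-f'\|,\qquad\|\mathrm{dist}(\Gamma f,\{0,1\})\|\le\tfrac1{64}.
\]
Let $e=\|f-\Gamma f\|$ and $F=1_{\{f>1/2\}}$. Then $\|f-F\|=\|\mathrm{dist}(f,\{0,1\})\|\le e+1/64$. Moreover, $\Gamma F$ is the parity in Lemma \ref{parity}. Therefore
\[
\tfrac1{16}\le\|F-\Gamma F\|\le e+3\|f-F\|\le4e+\tfrac3{64}.
\]
\fproof

\subsection{Reduction to residual demand equations}

A firm which covers the demand left by two rivals chooses a capacity of the form $(1-a-a')^+$. We now express $\Gamma$ through this operation.

A \emph{network} is a finite set of nodes. Each node $v$ has a function $d_v\in\{1,\beta_0,\dots,\beta_5\}$ and a list $I(v)$ of at most two \emph{inputs}. An input is a pair $(w,D)$, where $w$ is a node and $D\in\{\mathrm{id},D_0,D_1\}$. For a network $\NC$ and measurable functions $f_v:\Sigma\to[0,\infty)$, put
\begin{equation}\label{err}
\Err_\NC(f)=\sum_{v\in\NC}e_v,\qquad e_v=\Big\|f_v-\Big(d_v-\sum_{(w,D)\in I(v)}f_w\circ D\Big)^+\Big\| .
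\end{equation}
Replacing all the $f_v$ by $\min(1,f_v)$ does not increase any $e_v$.

\begin{theorem}\label{network}
There are a network $\CC$ and a constant $c_0>0$ such that $\Err_\CC(f)\ge c_0$ for all $f$.
\end{theorem}

\dproof
A node without inputs can compute any of the bits $\beta_j$. For arguments in $[0,1]$, a node with inputs can compute $\neg a=1-a$ or $\nu(a,a')=(1-a-a')^+$. From these we obtain
\[
a\oplus a':=\neg\nu(a,a')=\min(1,a+a'),\qquad a\ominus a':=\nu(\neg a,a')=(a-a')^+ ,
\]
and then, for a bit $\beta$,
\[
|a-a'|=(a\ominus a')\oplus(a'\ominus a),\qquad
\cl(2a-\beta)=\big((a\oplus a)\ominus\beta\big)\oplus\big((a\ominus\neg a)\ominus\neg\beta\big).
\]
Applying the last map with $\beta_1,\dots,\beta_5$ in turn gives $\cl(32a-k)$.

Hence there is a fixed sequence of nodes $v_1,\dots,v_N$, each using only earlier nodes and the two external arguments $h\circ D_0$ and $h\circ D_1$, such that $v_N$ computes $\Gamma h$. Let $\CC$ be the network obtained by replacing the external arguments by the inputs $(v_N,D_0)$ and $(v_N,D_1)$.

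We may assume that $0\le f_v\le1$. Take $h=f_{v_N}$, and let $g_j$ be the exact value computed by $v_j$ from the external arguments. Each node has at most two inputs and is $1$-Lipschitz in each. By induction, $\|f_{v_j}-g_j\|\le(2^j-1)\Err_\CC(f)$. Since $g_N=\Gamma h$, Lemma \ref{round} gives the result with $c_0=2^{-N}/256$.
\fproof

\section{Lower bounds for one-period games}

\subsection{Statement of the problem}

In a one-period game firm $i$ observes a signal $V_i$. It chooses an integrable capacity $a_i$, with $0\le a_i\le K$, as a measurable function of $V_i$. Given a price $p$, unit costs $k_i$ and a revenue function $u$, its performance is
\begin{equation}\label{static}
j_i(a)=\inf_{Q\in\QC_i}E_Q\Big[p\,u\Big(\sum_ja_j\Big)-k_ia_i\Big].
\end{equation}
Regret and gap are defined as before. We write $\eps(u)$ for the gap, and put $u_x(s)=\min(x,s)$.

We shall make the best replies carry out the computation in Theorem \ref{network}. The simulation of circuits by best replies is familiar from complexity theory. See Daskalakis, Goldberg and Papadimitriou (2009) \cite{DGP} and, for public goods on directed networks, Papadimitriou and Peng (2023) \cite{PP}. The difficulty here is that the revenue is shared, so a node also influences its own inputs. Only the small difference between the models can give the computation a direction.

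Throughout this section $0<\delta\le1/2$ and $\gamma=\delta/3$. The number $N$ of nodes of $\CC$ is an absolute constant.

\subsection{Three firms with different models}

\begin{theorem}[Three firms]\label{three}
There is a one-period game with three firms, $K=\infty$, price $p=1$, costs $k_i\in\{1/2,2\}$ determined by $V_i$, and $\delta$-close models $\QC_i=\{Q_i\}$, such that
\[
\eps(u_1)\ge c_1\delta^2 .
\]
Here $c_1>0$ is an absolute constant.
\end{theorem}

\dproof
\emph{Step 1: a longer network.}
Let $q=1+\gamma/2$, and let $L$ be the least even integer with $q^{L-1}\ge2N$. Then $L=O(1/\gamma)$. For each input $(w,D)$ of each node $v\in\CC$, insert a chain of new nodes $w_1,\dots,w_L$, all with $d=1$. The only input of $w_1$ is $(w,D)$, the only input of $w_j$ is $(w_{j-1},\mathrm{id})$, and $v$ now uses $(w_L,\mathrm{id})$ in place of $(w,D)$. Call the new network $\NC$.

A chain performs an even number of negations. So, for functions with values in $[0,1]$, we have $\|f_{w_L}-f_w\circ D\|\le\sum_je_{w_j}$. By truncation and Theorem \ref{network},
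\begin{equation}\label{long}
\Err_\NC(f)\ge c_0\qquad\text{for all }f .
\end{equation}

Give weight $1$ to the nodes of $\CC$, and weight $\min(1,q^{j-1}/(2N))$ to the $j$th node of each chain. Normalize the weights to probabilities $m_v$. Let $\hat m_v$ be the total probability of the nodes which use $v$ as an input. There are at most $2N$ chains, and the last node of each has weight $1$. Therefore
\begin{equation}\label{mass}
\hat m_v\le(1+\gamma/2)\,m_v,\qquad m_v\ge\frac1{2N(N+2NL)}\ge c'\gamma ,
\end{equation}
with an absolute constant $c'>0$.

Let firm 1 own the nodes of $\CC$, and let firms 2 and 3 own the nodes of each chain alternately. A chain ends with firm 2 if it supplies the first input of a node, and with firm 3 if it supplies the second. Then a node and its inputs always have distinct owners.

\emph{Step 2: the game.}
Under $P$, draw a node $v$ with probability $m_v$ and an independent $\tau$ with law $\mu$. The owner of $v$ receives the signal $(v,\tau)$. For each $(w,D)\in I(v)$, the owner of $w$ receives the signal $(w,D\tau)$. Any remaining firm receives the signal $\emptyset$. In particular, a firm is not told whether it owns the drawn node or one of its inputs.

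The cost of a firm is $1/2$ if its signal is a pair $(w,\tau')$ with $d_w(\tau')=1$, and it is $2$ otherwise. Finally, let
\[
W_i=1+\gamma\,1_{\{\text{firm $i$ owns the drawn node}\}},\qquad\frac{dQ_i}{dP}=\frac{W_i}{E[W_i]} .
\]
These models are $\delta$-close, because $(1+\gamma)^2\le1+\delta$.

\emph{Step 3: a profitable deviation.}
A strategy of firm $i$ consists of a function $f_v$ for each node that it owns, and a number $z_i\ge0$ for the signal $\emptyset$. Fix a profile with regret $R$. Let $z(v)$ be the sum of $z_j$ over the firms which receive $\emptyset$ when $v$ is drawn, and put
\[
s_v=z(v)+\sum_{(w,D)\in I(v)}f_w\circ D,\qquad t_v=(d_v-s_v)^+ .
\]
Thus $s_v(\tau)$ is the capacity of the rivals of the owner of $v$ when $(v,\tau)$ is drawn. Let firm $i$ replace $z_i$ by $0$, and $f_v$ by $t_v$ at every node that it owns. We estimate the change in its profit in each state.

For $s\ge0$, the function $a\mapsto\min(1,a+s)-a/2$ on $[0,\infty)$ has slope $1/2$ to the left of $(1-s)^+$ and slope $-1/2$ to the right. When the cost is $2$, reducing a capacity $a$ to $0$ gains at least $a$. It follows that:
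\begin{itemize}
\item if $(v,\tau)$ is drawn and the firm owns $v$, it gains at least $\frac12|f_v-t_v|(\tau)$;
\item if $(v',\tau)$ is drawn, $(v,D)\in I(v')$ and the firm owns $v$, it loses at most $\frac12|f_v-t_v|(D\tau)$;
\item if its signal is $\emptyset$, it gains at least $z_i$.
\end{itemize}
Multiply by $W_i$ and take expectations. Each $D$ preserves $\mu$, and $E[W_i]\le2$. Hence
\[
2R\ge\frac12\sum_{v\text{ owned by }i}\big((1+\gamma)m_v-\hat m_v\big)\|f_v-t_v\|+P(V_i=\emptyset)z_i .
\]
Now sum over $i$. We have $\sum_iP(V_i=\emptyset)z_i=\sum_vm_vz(v)$ and $e_v\le\|f_v-t_v\|+z(v)$. By \eqref{mass} and \eqref{long},
\[
6R\ge\frac\gamma4\sum_vm_ve_v\ge\frac{c'c_0}4\,\gamma^2 .
\]
\fproof

\subsection{Two firms in the worst-case game}

\begin{theorem}[Two firms]\label{two}
There is a one-period game with two firms, $K=1$, price $p\in[2,4]$, costs $k_i\in[1,5]$, and a common $\delta$-close family $\QC_1=\QC_2$, such that
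\[
\eps(u_2)\ge c_2\delta .
\]
Here $c_2>0$ is an absolute constant.
\end{theorem}

\dproof
Firm 1 owns the nodes of $\CC$. For each input of each such node we create a \emph{relay}, owned by firm 2. Let $N'\le3N$ be the total number of nodes, relays included. Each node has three slots $l=0,1,2$. A slot has a coefficient $\alpha_l$ and contains either an input or the symbol $*$.
\begin{itemize}
\item At $v\in\CC$, slot $0$ contains $*$ and has $\alpha_0=d_v(\tau)$. Each relay $r$ of $v$ occupies a further slot, which contains $(r,\mathrm{id})$ and has coefficient $-1$.
\item At the relay for an input $(w,D)$, slot $1$ contains $(w,D)$ and has coefficient $1$.
\item All other slots contain $*$ and have coefficient $0$.
\end{itemize}

Under $P$, draw independently a uniform node $v$, a uniform slot $l$, a tree $\tau$ with law $\mu$, and a fair sign $\varsigma$. The owner of $v$ receives the signal $(v,\tau)$. Its rival receives $(w,D\tau)$ if the slot contains $(w,D)$, and receives $*$ otherwise. The price is $p=3+\varsigma\alpha_l$. The owner's cost is $p+\varsigma/3$. The rival's cost is $p-1$ if its signal is $*$, and $p$ otherwise. The models have the densities
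\[
1+\varsigma\,\theta(v,\tau),\qquad\theta\text{ measurable},\quad|\theta|\le\gamma .
\]
They are $\delta$-close, because $(1+\gamma)/(1-\gamma)\le1+\delta$.

A strategy of firm $i$ consists of functions $f_v$ at its nodes and a number $z_i$ for the signal $*$, all with values in $[0,1]$. The total capacity never exceeds the demand $2$. Let $a=f_v(\tau)$ be the owner's capacity, and let $y_l$ be the rival's capacity when slot $l$ is drawn. The profits of the owner and the rival are
\[
3y_l+\varsigma(\alpha_ly_l-a/3)\qquad\text{and}\qquad 3a+\varsigma\alpha_la+y_l1_{\{\text{slot $l$ contains }*\}} .
\]
Put $\ell_v(\tau)=\sum_l\alpha_ly_l$. Average over $l$ and $\varsigma$, and minimize over $\theta$ separately at each $(v,\tau)$. Up to terms which do not depend on the strategy of firm $i$, this gives
\begin{equation}\label{robust}
j_i=P(V_i=*)\,z_i-\frac\gamma{3N'}\sum_{v\text{ owned by }i}\|f_v-\ell_v\| .
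\end{equation}

Consider a profile with regret $R$, and let firm $i$ deviate to $z_i=1$ and $f_v=\cl(\ell_v)$. We have $P(V_i=*)\ge1/(3N')$, and $|a-\ell|-|\cl(\ell)-\ell|=|a-\cl(\ell)|$ for $a\in[0,1]$. Hence
\[
1-z_2\le3N'R,\qquad\sum_v\|f_v-\cl(\ell_v)\|\le6N'R/\gamma .
\]
At the relay $r$ for $(w,D)$ we have $\ell_r=f_w\circ D$. At $v\in\CC$ we have $\ell_v=d_vz_2-\sum_rf_r$, where the sum is over the relays of $v$. Since $\cl$ is $1$-Lipschitz, Theorem \ref{network} gives
\[
c_0\le\Err_\CC(f)\le\sum_v\|f_v-\cl(\ell_v)\|+N(1-z_2)\le(6N'+3NN')R/\gamma .
\]
\fproof

\section{Applications}

\subsection{Return to the capacity game with mean-field demand}

Take the data of Theorem \ref{three} with $x=1$, or those of Theorem \ref{two} with $x=2$. Let all these data be $\FC_0$-measurable, so that they are independent of $B$. In both cases $p\le4$, and the densities of the models lie in $[1/2,2]$. Let $T=1$, and let $X$ solve \eqref{demand} with $0\le b\le1$ and $|\sigma|\le1$.

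Fix $\eta\in(0,1)$. We define a singular control game with the same models and capacity limit by
\begin{equation}\label{dynamic}
\pi(t)=p,\qquad c_i(t)=k_i+5\min(1,t/\eta).
\end{equation}
For $t<\eta$, let $\GC^i_t$ be generated by $V_i$ and the null sets. From time $\eta$ onwards the filtrations may grow in any way. For example, all information may become public at time $\eta$. Put
\[
u(s)=E\int_0^1\min(X(t),s)\,dt .
\]

\begin{lemma}\label{reduce}
The gap of the singular control game \eqref{dynamic} satisfies $\eps(u)\le65\,\eps^*+96\,\eta$.
\end{lemma}

\dproof
Let $\xi$ have regret $R$. Put $a_i=\xi_i(\eta^-)$ and $\Delta_i=\xi_i(1)-a_i$. Then $a_i$ is a one-period strategy. We identify such a strategy with the control which jumps to it at time $0$ and then stays constant.

Replacing $\xi_i$ by $a_i$ saves at least $5\Delta_i$ in costs and loses at most $4\Delta_i$ in revenue. So
\begin{equation}\label{late}
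J_i(a_i,\xi_{-i})\ge J_i(\xi)+\tfrac12E[\Delta_i],\qquad\text{and hence}\qquad E[\Delta_i]\le2R .
\end{equation}
Let $a'$ be any one-period strategy of firm $i$. Then
\[
|\Pi_i(a',\xi_{-i})-\Pi_i(a',a_{-i})|\le4\int_0^\eta X(t)\,dt+4\sum_{j\ne i}\Delta_j .
\]
Since $X$ is independent of $\FC_0$, we have $J_i(a',a_{-i})=j_i(a',a_{-i})$. Also $E[X(t)]=xe^{bt}\le6$ and $n\le3$. Therefore
\[
|J_i(a',\xi_{-i})-j_i(a',a_{-i})|\le48\eta+32R .
\]
Apply this to $a'$ and to $a_i$, and use \eqref{late}. We get $j_i(a',a_{-i})-j_i(a)\le65R+96\eta$.
\fproof

\begin{theorem}[Lower bounds for the singular control game]\label{main}
There is an absolute constant $c>0$ such that the following holds for every $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Consider the game \eqref{dynamic} built from Theorem \ref{three}. It has three firms, price $1$, no capacity limit, and $\delta$-close models, one for each firm. If $b+|\sigma|+\eta\le c\delta^2$, then
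\[
c\,\delta^2M\le\eps^*\le2\delta^2M .
\]
\item[(ii)] Consider the game \eqref{dynamic} built from Theorem \ref{two}. It has two firms, capacity limit $1$, and a common $\delta$-close family of models. If $b+|\sigma|+\eta\le c\delta$, then
\[
c\,\delta M\le\eps^*\le4\delta M .
\]
\end{enumerate}
In particular, neither game has a Nash equilibrium, and both bounds in Theorem \ref{upper} have the optimal order.
\end{theorem}

\dproof
By \eqref{demand}, the It\^o isometry and Gronwall's inequality, $E|X(t)-x|\le C(b+|\sigma|)$ on $[0,1]$, with an absolute constant $C$. The same bound then holds for $\sup_s|u(s)-u_x(s)|$. Since $p\le4$, we obtain
\begin{equation}\label{compare}
\eps(u_x)\le\eps(u)+8C(b+|\sigma|)\le65\,\eps^*+96\,\eta+8C(b+|\sigma|).
\end{equation}
Moreover $1\le M\le24$. For $c$ small enough, the lower bounds follow from Theorems \ref{three} and \ref{two}. The upper bounds are those of Theorem \ref{upper}.
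\fproof

\begin{remark}\rm
In \cite{HOS} the models are parametrized by Girsanov transformations. Our models can be put in that form by letting $B$ start at time $-1$ and generating all the initial data from its increments on $[-1,0]$. Every density is then a Brownian functional which lies between two positive constants. By martingale representation it equals $G(0)$, where $dG=G\theta\,dB$, $G(-1)=1$ and $E\int_{-1}^0\theta^2dt<\infty$.
\end{remark}

\subsection{Private randomization}

Give each firm an additional signal $U_i$ at time $0$. Under every model, let the $U_i$ be uniform on $[0,1]$, and independent of each other and of all the other data.

\begin{theorem}[Randomized controls]
With these additional signals, Theorem \ref{main}(ii) remains true. In Theorem \ref{main}(i), if $b=0$ and $0<|\sigma|\le c\delta^2/2$, then $\eps^*>0$ for all sufficiently small $\eta$.
\end{theorem}

\dproof
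Lemma \ref{reduce} and \eqref{compare} hold for the signals $(V_i,U_i)$, with the same proofs. For a one-period strategy $a_i$, let $\bar a_i$ be its average over $U_i$. In the game of Theorem \ref{two} the profits are linear in the capacities, so the performances depend only on $\bar a$. This proves the first claim.

For the second claim it is enough, by Lemma \ref{reduce}, to show that the randomized one-period game with revenue $u$ has a positive gap. Without randomization it has one, by the first inequality in \eqref{compare} and the choice of $c$. Suppose that there are randomized profiles $a^k$ whose regrets tend to $0$.

The variable $X(t)$ is lognormal with mean $1$. So $u'(s)=\int_0^1P(X(t)>s)\,dt$ is continuous, strictly decreasing, and at most $\min(1,1/s)$. Costs are at least $1/2$, so cutting $a_i^k$ at $4$ gains at least $E[(a_i^k-4)^+]/8$. This quantity must tend to $0$. The regret is Lipschitz in the profile for the $L^1$ norm, so we may assume that $a_i^k\le4$.

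Let $s$ be the total capacity of the rivals of firm $i$. Given everything except $U_i$, the variable $a_i^k-\bar a_i^k$ has mean zero. Hence the deviation to $\bar a_i^k$ gains
\[
E_{Q_i}\big[u(s+\bar a_i^k)+u'(s+\bar a_i^k)(a_i^k-\bar a_i^k)-u(s+a_i^k)\big].
\]
The integrand is nonnegative. By strict concavity and compactness, for each $r>0$ it is bounded below on $\{|a_i^k-\bar a_i^k|\ge r\}$ by a positive constant which does not depend on $k$. Thus $a^k-\bar a^k\to0$ in $L^1$. The regrets of the nonrandomized profiles $\bar a^k$ then tend to $0$, which is a contradiction.
\fproof

For three firms with private randomization this argument gives a positive gap, but it does not give the order $\delta^2$.

\begin{thebibliography}{99}

\bibitem{AB} D. Aldous and A. Bandyopadhyay: A survey of max-type recursive distributional equations. Ann. Appl. Probab. 15 (2005), 1047--1110.

\bibitem{COP} O. Candogan, A. Ozdaglar and P. A. Parrilo: Near-potential games: geometry and dynamics. ACM Trans. Econ. Comput. 1 (2013), no. 2.

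\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou: The complexity of computing a Nash equilibrium. SIAM J. Comput. 39 (2009), 195--259.

\bibitem{DF} J. Dianetti and G. Ferrari: Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. SIAM J. Control Optim. 58 (2020), 1257--1288.

\bibitem{F} K. Fan: Minimax theorems. Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{FRS} G. Ferrari, F. Riedel and J.-H. Steg: Continuous-time public good contribution under uncertainty: a stochastic control approach. Appl. Math. Optim. 75 (2017), 429--470.

\bibitem{GS} D. Gamarnik and M. Sudan: Limits of local algorithms over sparse random graphs. Ann. Probab. 45 (2017), 2353--2376.

\bibitem{H} Z. Hellman: A game with no Bayesian approximate equilibria. J. Econom. Theory 153 (2014), 138--151.

\bibitem{HOS} Y. Hu, B. {\O}ksendal and A. Sulem: Singular mean-field control games with applications to optimal harvesting and investment problems. arXiv preprint, June 2014.

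\bibitem{K} Yu. M. Kabanov: Hedging and liquidation under transaction costs in currency markets. Finance Stoch. 3 (1999), 237--248.

\bibitem{MS} D. Monderer and L. S. Shapley: Potential games. Games Econom. Behav. 14 (1996), 124--143.

\bibitem{PP} C. Papadimitriou and B. Peng: Public goods games in directed networks. Games Econom. Behav. 139 (2023), 161--179.

\bibitem{S} R. S. Simon: Games of incomplete information, ergodic theory, and the measurability of equilibria. Israel J. Math. 138 (2003), 73--92.

\bibitem{ST} R. S. Simon and G. Tomkowicz: A Bayesian game without $\epsilon$-equilibria. Israel J. Math. 227 (2018), 215--231.

\bibitem{ST2} R. S. Simon and G. Tomkowicz: A measure theoretic paradox from a continuous colouring rule. arXiv preprint, 2022.

\bibitem{T} D. M. Topkis: Equilibrium points in nonzero-sum $n$-person submodular games. SIAM J. Control Optim. 17 (1979), 773--787.

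\bibitem{V} X. Vives: Nash equilibrium with strategic complementarities. J. Math. Econom. 19 (1990), 305--321.

\end{thebibliography}

\end{document}
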